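# Exponential Consensus of Linear Agents over Periodic Undirected Networks: The Existence of a Static Gain Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether there is a checkable necessary and sufficient condition for a common static gain to bring identical controllable linear agents to exponential consensus over a jointly connected network. We show that there is none, even for known periodic networks, when the size of the gain is unrestricted. Take the single-input agent $(d/dt-a)^{48}y=u$ with $a>0$. For every recursively enumerable set $S$ of positive integers, we construct a finite sequence of unweighted undirected graphs with connected union. Each graph is held for one time unit, the links are then switched off, and the pattern repeats with period $T$. For all sufficiently large integers $T$, a consensus gain exists if and only if $T\in S$, and in that case every convergence rate is attainable. The existence of a gain is therefore undecidable with the agent, the number of agents and the graphs all fixed. No test of the form "a computable synchronization index is at least one" is exact, and the size of the required gain has no computable bound. In contrast, a nilpotency test decides whether a network of this kind admits a gain for every controllable agent.

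## I. Introduction

The first design question about a network of identical linear agents is whether some feedback gain makes them agree. For a fixed undirected graph the answer is classical. Unless the agents are already stable, a gain exists exactly when they are stabilizable and the graph is connected [2]. For integrators over a dynamic undirected graph the answer is equally complete, since joint $(\delta,T)$-connectivity is necessary and sufficient for exponential consensus [3].

Much work has aimed at a common extension of these two results. Su and Huang [4] treated marginally stable agents. Wang, Zhu and Feng [5] admitted unstable agents whose growth rate is below a synchronizability exponent of the switching network. Chen, Liu and Huang [6] recently proved a leader-following counterpart. For unstable agents, these are sufficient conditions.

Ma, Qin, Anderson and Wang [1] set out to find the weakest conditions. For agents without stable modes and precompact undirected networks, they identify controllability and joint connectivity as necessary. They show that the two suffice when a *synchronization index*, attached to a Riccati design, is at least one. They leave the necessity of the index condition open, and their search for a suitable design may have to be stopped after a number of steps chosen by the user.

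The underlying question is what must be added to controllability and joint connectivity to obtain an exact test. We prove that no algorithmically decidable condition can fill this role. The contributions are as follows.

1. We show that a periodic undirected network can test polynomial relations between the gain and a closed-loop matrix exponential, when the agent is a single Jordan block with one input (Theorems 1 and 2).

2. For one such agent, unstable and of order 48, we show that the integer periods admitting a consensus gain can form any prescribed recursively enumerable set, up to finitely many exceptions (Theorem 3). For example, they can be the primes.

3. We deduce that the existence of a gain is undecidable, that no computable index gives an exact test of the form "index $\ge1$", and that the required gain has no computable bound (Corollary 1).

These results differ from earlier impossibility theorems for switched systems. In [7]–[9], undecidability comes from a quantifier over switching signals. Here there is a single known periodic signal, and a given gain is judged by the spectral radius of one matrix. All the difficulty lies in choosing 48 real numbers. Neighboring problems are decidable, including consensus for a finite set of stochastic matrices [10] and static output feedback stabilization of a time-invariant system [11], although the latter is NP-hard [12].

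We borrow three ideas. Forcing real variables to be nearly integral by a periodic function and a large polynomial weight goes back to Richardson [13]. Ouaknine, Pouly, Sousa-Pinto and Worrell [14] used imaginary eigenvalues to encode integers in matrix-exponential equations. That high gain turns a graph into an averaging projection underlies [5] and [6]. The new task is to impose arithmetic on an *unconstrained* gain through the stability of an undirected network alone.

Section II states the problem. Section III describes what a network can test, and Section IV gives the main results. Proofs are collected in Section V, examples follow in Section VI, and Section VII concludes.

*Notations:* $\mathbb Z_+$ and $\mathbb N$ are the positive and the nonnegative integers. The standard unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\mathrm i=\sqrt{-1}$. We write $\rho(\cdot)$ for the spectral radius, $\top$ for transposition and $[X,Y]=XY-YX$. A polynomial is Hurwitz if all its zeros have negative real part. A set is recursively enumerable if some algorithm lists its elements.

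*Graph Basics:* Graphs are undirected, without loops, and have unit edge weights. The Laplacian of the complete graph on $p$ nodes is $pI-\mathbf 1\mathbf 1^\top$. The Cartesian product of graphs with Laplacians $L$ and $L'$ has Laplacian $L\otimes I+I\otimes L'$.

## II. Problem Statement and First Observations

### A. System Model and Problem

Consider $N\ge2$ agents
$$
\dot x_i=Ax_i+BK\sum_{j=1}^N w_{ij}(t)(x_j-x_i),\qquad x_i\in\mathbb R^n, \tag{1}
$$
where the real constant matrix $K$ is to be designed.

A *burst* of length $r$ is a sequence of graphs $\mathcal G_0,\dots,\mathcal G_{r-1}$ on the $N$ nodes. It is *connected* if the union of its graphs is connected. A burst and an integer $T\ge r$ define a $T$-periodic network, which equals $\mathcal G_j$ on $[j,j+1)$ and has no edges on $[r,T)$. For a connected burst, this network is jointly $(1,T)$-connected and has dwell time at least one. It thus satisfies the boundedness and precompactness assumptions of [1].

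The consensus errors $x_i-\frac1N\sum_jx_j$ evolve by (1) in the invariant subspace $\mathbf 1^\perp\otimes\mathbb R^n$. Let $\Phi_T(K)$ be the transition matrix over $[0,T]$ on this subspace. By periodicity, global uniform exponential consensus holds if and only if $\rho(\Phi_T(K))<1$. The same condition characterizes asymptotic consensus from all initial states. We then call $K$ a *consensus gain*. The optimal rate is
$$
\gamma^*(T)=\sup_K\Big\{-\frac1T\ln\rho(\Phi_T(K))\Big\}.
$$

*Problem.* Given a controllable pair $(A,B)$, a connected burst and a period $T$, decide whether a consensus gain exists.

### B. Framework of the Analysis

Except in Proposition 1 and Example 2, the agent is
$$
n=48,\qquad A=aI+J,\qquad B=b=e_n, \tag{2}
$$
where $J$ has ones on the superdiagonal and zeros elsewhere. This controllable pair realizes $(d/dt-a)^ny=u$. We parametrize all gains by
$$
2K=k^\top=(k_n,\dots,k_1),\qquad \chi(s)=s^n+k_1s^{n-1}+\dots+k_n .
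$$
Thus $\chi$ is the characteristic polynomial of $C=J-bk^\top$. Put
$$
F_\lambda=\exp\Big(J-\frac\lambda2bk^\top\Big),\qquad E=F_0=e^J,\qquad F=F_2=e^C .
$$
The matrix $E$ has rational entries.

If a graph whose Laplacian has spectral decomposition $\sum_\lambda\lambda P_\lambda$ is held for one time unit, the transition matrix of (1) is
$$
e^a\sum_\lambda P_\lambda\otimes F_\lambda . \tag{3}
$$
Hence $\Psi_T(k)=e^{-aT}\Phi_T(K)$ does not depend on $a$. Up to the factor $e^a$, the difference of two otherwise isolated agents is multiplied by $F$ if they are linked, and by $E$ if they are not.

### C. Definitions

Let $\mathcal P$ be the ring of functions of $k\in\mathbb R^n$ that are polynomials, with rational coefficients, in the entries of $k$ and $F$. A *word* of length $q$ is a product of $q$ factors, each equal to $E$ or $F$.

**Definition 1 (Realizable function).** A function $Y:\mathbb R^n\to\mathbb R^{n\times n}$ is *realizable* if, for some $q\in\mathbb Z_+$, the function $E^qY$ is a linear combination of words of length $q$ with constant rational coefficients.

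Words can be padded on the left with copies of $E$. The realizable functions therefore form a rational vector space containing $I$.

**Definition 2 (Selective family).** A family of vectors $k$, indexed by an unbounded set of positive numbers $M$, is *selective* if, as $M\to\infty$,

- $\|F_2\|=O(M^n)$, and
- for each $\lambda>2$ there is $c_\lambda>0$ with $\|F_\lambda\|=O(e^{-c_\lambda M})$.

Such gains nearly average the states in a clique of three or more agents, while the disagreement across a single edge may survive.

## III. A Realizable Set of Matrix-Valued Functions

The gain enters (3) only through matrix exponentials. The first theorem shows that linear combinations of words nevertheless recover the gain itself, up to an explicit factor. Define
$$
h_j=k^\top F^jb,\qquad \Delta=\det(h_{i+j})_{0\le i,j\le2},\qquad \Theta=\Delta^3k_n^2 .
$$

**Theorem 1.** *For every $Y\in\mathcal P^{n\times n}$, the function $\Theta^mY$ is realizable for all sufficiently large integers $m$.*

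The second theorem turns a realizable function into a network.

**Theorem 2.** *Let $Y$ be realizable with $Y(0)=I$. There are a connected burst, of some length $r$, and a constant $c_0\ge1$ such that the following hold for every integer $T\ge r$.*

*(i) For every $k\in\mathbb R^n$,*
$$
\big|\operatorname{tr}\big(e^{TJ}Y(k)\big)\big|\le c_0\,\rho(\Psi_T(k)).
$$

*(ii) If $(e^{TJ}Y)^2=0$ on a selective family, then $\rho(\Psi_T)\to0$ along that family.*

**Remark 1.** Part (i) assumes nothing about $k$. This matters because a designer need not choose a gain for which cliques average accurately. The network contains extra modes that bound the effect of imperfect averaging on the trace.

## IV. Existence of a Consensus Gain

### A. Undecidability

**Theorem 3.** *Let $S\subseteq\mathbb Z_+$ be recursively enumerable. There are a connected burst, of some length $r$, and a constant $c>0$ such that the following hold for the agent (2), every real $a$ and every integer $T\ge r$.*

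*(i) If $T\in S$, then $\gamma^*(T)=+\infty$. Arbitrarily high rates are attained by gains $K=B^\top P$ with $P>0$.*

*(ii) If $T\notin S$, then $\gamma^*(T)\le-a+c/T$.*

*In particular, for $a>0$ and integers $T\ge\max\{r,c/a\}$, a consensus gain exists if and only if $T\in S$.*

The gain $K=0$ has rate $-a$. For long periods, feedback therefore achieves either every rate or almost nothing, and membership in $S$ determines which.

**Corollary 1.** *For the agent (2) with $a=1$, there is a fixed connected burst with the following properties.*

*(i) No algorithm decides, given $T$, whether a consensus gain exists. This remains true if gains are required to be rational, or to have the form $B^\top P$ with $P>0$.*

*(ii) Let $\iota(T)$ be any real-valued function that an algorithm can evaluate to arbitrary precision. The equivalence "a consensus gain exists if and only if $\iota(T)\ge1$" fails for infinitely many $T$.*

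*(iii) There is no computable $f:\mathbb Z_+\to\mathbb Z_+$ such that, whenever a consensus gain exists, one exists with $\|K\|\le f(T)$.*

**Remark 2.** Corollary 1 does not conflict with the sufficient conditions in [1], [5] and [6]. It shows that no refinement of them is both exact and decidable. An exhaustive search does find a gain when one exists, but it cannot be given a correct stopping rule for the remaining cases.

**Remark 3.** In [1] the error system is extended to $\mathbb R^{Nn}$ by adding $\mathbf 1\mathbf 1^\top/N$ to the Laplacian. Stability of this extension also requires $A-BK$ to be Hurwitz. Theorem 3 holds under that convention if all edges are given weight $1/4$. Each gain $K$ is then replaced by $4K$, and $e^{A-4BK}=e^aF_4\to0$ along the gains constructed below.

### B. A Decidable Counterpart

For a burst, let $\Pi_j$ be the orthogonal projection onto the kernel of the Laplacian of $\mathcal G_j$. It averages over connected components and has rational entries. Let $\Pi$ be the restriction of $\Pi_{r-1}\cdots\Pi_0$ to $\mathbf 1^\perp$. Part (i) below is the periodic form of the high-gain argument of [5], [6].

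**Proposition 1.** *Fix a burst of length $r$ and an integer $T\ge r$.*

*(i) A controllable pair $(A,B)$ has a consensus gain if $\rho(\Pi)\rho(e^{AT})<1$.*

*(ii) Every controllable pair has a consensus gain if and only if $\Pi$ is nilpotent.*

**Remark 4.** For a connected burst, the ranges of the $\Pi_j$ have no common nonzero vector in $\mathbf 1^\perp$, so $\rho(\Pi)<1$. The agent (2) therefore always has a consensus gain when $a\le0$. The hypothesis $a>0$ in the last assertion of Theorem 3 is sharp.

## V. Proofs of Main Results

### A. Proof of Theorem 1

Put $R=bk^\top$ and $X_j=[J,F^j]$. Since $J=C+R$ and $C$ commutes with $F$, we have $X_j=[R,F^j]$.

**Lemma 1.** *For all $k$,*
$$
W:=X_1[X_1,X_2]X_2=\Delta R,\qquad W':=[W,F][X_1,X_2]X_2=\Delta^2R .
$$

*Proof.* By continuity we may assume $h_0=k_1\ne0$. Set
$$
u_j=F^jb-\frac{h_j}{h_0}b,\qquad v_j^\top=k^\top F^j-\frac{h_j}{h_0}k^\top,\qquad c_{ij}=h_{i+j}-\frac{h_ih_j}{h_0}.
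$$
Then $X_j=bv_j^\top-u_jk^\top$, $k^\top u_j=v_j^\top b=0$ and $v_i^\top u_j=c_{ij}=c_{ji}$. It follows that
$$
X_iX_j=-c_{ij}R-h_0u_iv_j^\top,\qquad [X_1,X_2]=h_0(u_2v_1^\top-u_1v_2^\top).
$$
Since $X_1u_j=c_{1j}b$ and $v_j^\top X_2=-c_{j2}k^\top$, we obtain $W=h_0(c_{11}c_{22}-c_{12}^2)R$. The scalar factor is $\Delta$ by the Schur complement formula. Finally, $[W,F]=\Delta X_1$ gives $W'=\Delta W$. ∎

Write $G=E^{-1}F$ and $\operatorname{ad}X=[J,X]$. We use two unital algebras over $\mathbb Q$ of matrix-valued functions of $k$:

- $\mathcal A$, generated by the functions $\operatorname{ad}^iG$, $i\ge0$;
- $\mathcal B$, generated by $J$ and $F$.

The algebra $\mathcal A$ is invariant under the nilpotent derivation $\operatorname{ad}$, and hence under conjugation by $E^{\pm1}$.

**(Part I.)** *Every element of $\mathcal A$ is realizable.*

The function
$$
G(t)=E^{-t}GE^t=\sum_{i=0}^{2n-2}\frac{(-t)^i}{i!}\operatorname{ad}^iG
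$$
is polynomial in $t$. By interpolation, each generator of $\mathcal A$ is a rational combination of the values of $G(t)$ at any $2n-1$ consecutive integers.

In a product of generators, use successive disjoint blocks of nonnegative integers for the factors, from right to left. The product becomes a rational combination of terms $G(t_l)\cdots G(t_1)$ with $0\le t_1<\dots<t_l$. For $q>t_l$,
$$
E^qG(t_l)\cdots G(t_1)=E^{q-t_l-1}FE^{t_l-t_{l-1}-1}F\cdots FE^{t_1}
$$
is a word of length $q$.

**(Part II.)** *Put $\alpha_1=e_n^\top We_1=\Delta k_n$. Then*
$$
\alpha_1UJ^{n-1}V\in\mathcal A\qquad\text{for all }U,V\in\mathcal B. \tag{4}
$$

Both $E^{-1}F=G$ and $E^{-1}X_1=\operatorname{ad}G$ lie in $\mathcal A$. The identity
$$
E^{-j-1}XU=E^{-j}(E^{-1}X)E^j\cdot E^{-j}U
$$
shows by induction that $E^{-j}U\in\mathcal A$ whenever $U$ is a product of $j$ factors from $\{F,X_1\}$. Because $X_2=X_1F+FX_1$, the function $W$ is an integer combination of such products with six factors. Thus $E^{-6}W\in\mathcal A$.

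We have $J^{n-1}=e_1e_n^\top$ and $e_n^\top E=e_n^\top$. Also, for every matrix $X$,
$$
\operatorname{ad}^{2n-2}X=(-1)^{n-1}\binom{2n-2}{n-1}(e_n^\top Xe_1)J^{n-1}.
$$
Taking $X=E^{-6}W$ gives $\alpha_1J^{n-1}\in\mathcal A$.

The rule $JX=XJ+\operatorname{ad}X$ shows that $\sum_i\mathcal AJ^i=\sum_iJ^i\mathcal A$ is an algebra. It contains $J$ and $F=EG$, so it contains $\mathcal B$. Write $U=\sum_iU_iJ^i$ and $V=\sum_iJ^iV_i$ with $U_i,V_i\in\mathcal A$. Since $J^n=0$, the left side of (4) equals $U_0(\alpha_1J^{n-1})V_0\in\mathcal A$.

**(Part III.)** *Recovery of all entries.*

Put $\alpha_2=e_n^\top W'e_1=\Delta^2k_n$, so that $\Theta=\alpha_1\alpha_2$. Call a scalar, column or row function on $\{\Theta\ne0\}$ *accessible* if its product with some power of $\Theta$ has the respective form
$$
e_n^\top Ue_1,\qquad Ue_1,\qquad e_n^\top U\qquad(U\in\mathcal B).
$$
Since $e_1e_n^\top\in\mathcal B$, each form is preserved under multiplication by a scalar of the first form, and in particular by $\Theta$. The accessible scalars therefore form a ring containing $\mathbb Q$. The accessible columns and rows are modules over this ring and are preserved by the action of $\mathcal B$. An accessible row times an accessible column is an accessible scalar.

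The scalars $\alpha_1^{\pm1}$ and $\alpha_2^{\pm1}$ are accessible. So are $\Delta^{-1}=\alpha_1/\alpha_2$ and $k_n^{-1}=\alpha_2/\alpha_1^2$. Hence
$$
e_j=\alpha_1^{-1}J^{n-j}We_1,\qquad k^\top=\Delta^{-1}e_n^\top W
$$
are accessible, and so is each $k_j$. The identity
$$
k^\top J^{i-1}=k_ne_i^\top+k_{n-1}e_{i+1}^\top+\dots+k_ie_n^\top
$$
shows, by downward induction on $i$, that every $e_i^\top$ is accessible. The entries $e_i^\top Fe_j$ are then accessible, and so is every $f\in\mathcal P$.

Consequently, for each sufficiently large $m$ there are $U,V\in\mathcal B$ with $\Theta^{m-1}fe_ie_j^\top=UJ^{n-1}V$ on $\{\Theta\ne0\}$. Multiplication by $\Theta$ gives an identity valid for all $k$:
$$
\Theta^mfe_ie_j^\top=\Theta UJ^{n-1}V=\alpha_1(UJ^{n-1}W')J^{n-1}V .
$$
By (4) and Part I, this function is realizable. Summing over the entries of $Y$ proves Theorem 1. ∎

### B. Proof of Theorem 2

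Clear denominators and repeat words to write
$$
\ell E^qY=\sum_{i=1}^p\epsilon_iw_i,\qquad \epsilon_i\in\{-1,1\}, \tag{5}
$$
where $\ell$ is a positive even integer and $w_i=w_{i,q}\cdots w_{i,1}$ is a word. At $k=0$ we have $F=E$ and $Y=I$. Therefore $\sum_i\epsilon_i=\ell$, and $p$ is even. After adding a cancelling pair of terms, we may assume that $p\ge4$ and that both signs occur. Put $r=q+2$ and $Z=F_p$.

**(1) Construction of the burst.** The *main factor* has $2p$ nodes $(i,\pm1)$, $1\le i\le p$.

- At step $0$, it consists of the cliques $\{(i,1)\}_i$ and $\{(i,-1)\}_i$.
- At step $t$, $1\le t\le q$, its edges join $(i,1)$ to $(i,-1)$ for those $i$ whose letter $w_{i,t}$ is $F$.
- At step $q+1$, it consists of the cliques $\{(i,\epsilon_i)\}_i$ and $\{(i,-\epsilon_i)\}_i$.

For each $i$ and each $(U,V)\in\{(E,Z),(Z,E),(Z,Z)\}$, we also introduce an *auxiliary factor* on $p$ nodes.

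- At step $0$, it is complete if the symbol $V$ is $Z$, and empty otherwise.
- At step $t$, $1\le t\le q$, it is a fixed perfect matching if $w_{i,t}$ is $F$, and empty otherwise.
- At step $q+1$, it is complete if the symbol $U$ is $Z$, and empty otherwise.

The burst is the Cartesian product, step by step, of these $3p+1$ factors. Each factor has connected union, so the burst is connected. Functions that depend on the node of only one factor evolve exactly as they do in that factor alone.

**(2) Proof of (i).** In an auxiliary factor, take a vector with values $1$ and $-1$ on the two ends of each matching edge. It is an eigenvector of the empty, matching and complete Laplacians, with eigenvalues $0$, $2$ and $p$. By (3), $E^{T-r}Uw_iV$ is the restriction of $\Psi_T$ to an invariant subspace. Hence
$$
|\operatorname{tr}(E^{T-r}Uw_iV)|\le n\rho(\Psi_T). \tag{6}
$$

In the main factor, consider the *odd* vectors, which take values $\pm y_i$ at $(i,\pm1)$. They form an invariant subspace with coordinate $y\in\mathbb R^p$. Put $Q=\mathbf 1\mathbf 1^\top/p$ and $Q'=\epsilon\epsilon^\top/p$. The first and last Laplacians act on $y$ as $p(I-Q)$ and $p(I-Q')$. The corresponding restriction of $\Psi_T$ is
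$$
\Psi_{\rm odd}=(I\otimes E^{T-r})\big(Q'\otimes E+(I-Q')\otimes Z\big)\operatorname{diag}(w_1,\dots,w_p)\big(Q\otimes E+(I-Q)\otimes Z\big).
$$
Expand it as $\Psi^0+\Psi^1$, where $\Psi^0$ collects the terms without $Z$. By (5),
$$
\Psi^0=\frac{\ell}{p^2}\,\epsilon\mathbf 1^\top\otimes E^{-1}(e^{TJ}Y)E,\qquad \operatorname{tr}\Psi^0=\frac{\ell^2}{p^2}\operatorname{tr}(e^{TJ}Y). \tag{7}
$$
The remainder $\Psi^1$ is a sum of $3p$ terms
$$
Q_1e_ie_i^\top Q_2\otimes E^{T-r}Uw_iV,
$$
one for each auxiliary factor, where $Q_1,Q_2$ are orthogonal projections of $\mathbb R^p$. Since $|\operatorname{tr}(Q_1e_ie_i^\top Q_2)|\le1$, inequality (6) gives $|\operatorname{tr}\Psi^1|\le3pn\rho(\Psi_T)$. Also $|\operatorname{tr}\Psi_{\rm odd}|\le pn\rho(\Psi_T)$. By (7), assertion (i) holds with $c_0=4np^3$.

**(3) Proof of (ii).** Every Laplacian eigenvalue in the burst is a sum of numbers from $\{0,2,p\}$. It is therefore $0$, $2$ or at least $4$. Along a selective family, each step has a transition matrix whose norm is polynomially bounded in $M$. It follows that $\Psi_T$ tends to zero on any subspace that is invariant under all steps and on which one step has only eigenvalues at least $p$.

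Split the space of each auxiliary factor into constant and zero-mean vectors. This decomposes the product space into invariant summands. Suppose a summand is zero-mean in some auxiliary factor. At a step where that factor is complete, its Laplacian contributes $pI$, and the other factors contribute positive semidefinite terms. So $\Psi_T\to0$ on this summand.

There remain the zero-mean vectors of the main factor. Those with equal values at $(i,1)$ and $(i,-1)$ form an invariant subspace with eigenvalue $p$ at step $0$, and the same argument applies.

On the odd vectors, (7) and the hypothesis give $(\Psi^0)^2=0$. The norm of $\Psi^0$ is polynomially bounded by (5). The norm of $\Psi^1$ is exponentially small, because each of its terms contains $Z$. Thus $\Psi_{\rm odd}^2\to0$, and $\rho(\Psi_T)\to0$. ∎

### C. Proof of Theorem 3

We use the Davis–Putnam–Robinson–Matiyasevich theorem in Matiyasevich's form with nine unknowns, whose proof was published by Jones.

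**Lemma 2 (cf. [15]).** *For every recursively enumerable $S\subseteq\mathbb Z_+$ there is a polynomial $D$ with integer coefficients such that, for $T\in\mathbb Z_+$,*
$$
T\in S\iff D(T,z_1,\dots,z_9)=0\ \text{ for some }z\in\mathbb N^9 .
$$

Fix such a $D$. The unknowns will be stored in closed-loop frequencies. We need a gain that produces twelve undamped oscillations at Laplacian eigenvalue $2$ and is stabilizing at every larger eigenvalue. Define
$$
\Omega(z)=\prod_{j=0}^{11}(1+16^jz^2),\qquad H=\Omega(\Omega+\Omega'),
$$
$$
\hat\chi(s)=s^nH(1/s)=s^n+\hat k_1s^{n-1}+\dots+\hat k_n .
$$
The coefficients $\hat k_j$ are integers, $\hat k_n\ne0$, and $\hat k_1=2\sum_{j=0}^{11}16^j>24$.

**Lemma 3.** *The polynomial $\hat\chi$ has the following properties.*

*(a) It is the product of $\prod_{j=0}^{11}(s^2+16^j)$ and a monic Hurwitz polynomial of degree $24$.*

*(b) For $0<t<1$, the polynomial $\hat\chi(s)-ts^n$ is Hurwitz.*

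*(c) The residues of $-s^n/\hat\chi(s)$ at $\pm\mathrm i4^j$ have a common value $\beta_j\in(0,1)$.*

*Proof.* We use a classical fact of Hermite–Biehler type. If all zeros of a polynomial $f$ are simple and imaginary, then $f+\varepsilon f'$ is Hurwitz for $\varepsilon>0$. Indeed, $f'\ne0$ at the zeros of $f$, and $\operatorname{Re}(f'/f)\ge0$ elsewhere in the closed right half-plane. Taking $f=\Omega$ and passing to reciprocal zeros proves (a).

The real polynomial $y\mapsto\Omega(\mathrm iy)^2$ equals $1$ at $y=0$ and vanishes at $y=4^{-j}$. It exceeds $1$ at $y=2\cdot4^{-j}$, because
$$
\prod_{l=0}^{11}|1-4\cdot16^{l-j}|\ge3\Big(1-\frac4{15}\Big)>1 .
$$
These points interlace, so the value $t$ is taken at least $24$ times for $y>0$ and at least $24$ times for $y<0$. All $48$ zeros of $f=\Omega^2-t$ are therefore simple and imaginary. Thus $H-t=f+\frac12f'$ is Hurwitz, which proves (b).

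At $s=\pm\mathrm i4^j$ we have $\hat\chi'(s)=-s^{n-2}\Omega'(1/s)^2$. The residue is
$$
\beta_j=\frac{s^2}{\Omega'(1/s)^2}=\frac14\prod_{l\ne j}(1-16^{l-j})^{-2}\le\frac14\Big(\frac{15}{14}\Big)^2 .
$$
This proves (c). ∎

Next we introduce polynomial coordinates for the first $24$ coefficients of $\chi$:
$$
M=k_1/\hat k_1,\qquad y_j=k_j-\hat k_jM^j\quad(2\le j\le24).
$$
These coordinates can be prescribed independently. Name some of them by
$$
(\xi_1,\dots,\xi_9,\theta,\eta,\nu,\sigma)=(y_2,\dots,y_{14}),
$$
and define
$$
\omega_0=M,\qquad \omega_j=4^jM+\theta\xi_j^2\quad(1\le j\le9),\qquad \omega_{10}=4^{10}M+\theta .
$$
The intended values are $\xi_j^2=z_j$, $\theta=2\pi$ and $\nu=T$. The coordinates $\eta$ and $\sigma$ are slack variables.

With $v(s)=(1,s,\dots,s^{n-1})^\top$ we have
$$
(sI-C)v(s)=\chi(s)b. \tag{8}
$$
Hence the polynomial $\phi(s)=e_1^\top Fv(s)$ agrees with $e^s$ at every zero of $\chi$. Define two elements of $\mathcal P$:
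$$
\begin{aligned}
g={}&\sum_{j=0}^{10}\Big(|\chi(\mathrm i\omega_j)|^2+|\phi(\mathrm i\omega_j)-1|^2\Big)+\big((\theta-6)^2+\eta^2-1\big)^2+D(\nu,\xi_1^2,\dots,\xi_9^2)^2,\\
\mu={}&2+\|k\|^2+\operatorname{tr}(F^\top F).
\end{aligned}
$$

**Lemma 4.** *There is $d\in\mathbb Z_+$ with the following property. If $T\in\mathbb Z_+$ and $k\in\mathbb R^n$ satisfy*
$$
g+(T-\nu)^2\le\mu^{-2d}, \tag{9}
$$
*then $D(T,z)=0$ for some $z\in\mathbb N^9$ with $z_j\le\xi_j^2+1$.*

*Proof.* Put $\varepsilon=\mu^{-d/n}\le1$. Write $x\lesssim\varepsilon$ if $|x|\le\mu^{c'}\varepsilon$ for a constant $c'$ independent of $k$, $T$ and $d$. Since $\mu\ge2$, each fixed element of $\mathcal P$ is bounded in modulus by a fixed power of $\mu$.

The polynomial $\chi$ is monic and $|\chi(\mathrm i\omega_j)|\le\varepsilon^n$. It therefore has a zero $s_j$ with $|s_j-\mathrm i\omega_j|\le\varepsilon$. The function $e^s-\phi(s)$ vanishes at $s_j$, and its derivative on the closed unit disc about $\mathrm i\omega_j$ is bounded by a fixed power of $\mu$. With (9), this gives $e^{\mathrm i\omega_j}-1\lesssim\varepsilon$. Thus
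$$
\operatorname{dist}(\omega_j,2\pi\mathbb Z)\lesssim\varepsilon\qquad(0\le j\le10).
$$
The same estimate holds for $\theta=\omega_{10}-4^{10}\omega_0$ and for $\theta\xi_j^2=\omega_j-4^j\omega_0$.

By (9), $|\theta-6|\le\sqrt2$, so the multiple of $2\pi$ nearest to $\theta$ is $2\pi$. Hence $\theta-2\pi\lesssim\varepsilon$. If $z_j\in\mathbb N$ is an integer nearest to $\xi_j^2$, it follows that $\xi_j^2-z_j\lesssim\varepsilon$.

The points $(T,z)$ and $(\nu,\xi_1^2,\dots,\xi_9^2)$ differ by at most $1$ in each coordinate. On the segment between them, the gradient of $D$ is bounded by a fixed power of $\mu$. Using (9) once more, we obtain $|D(T,z)|\le\mu^{c'-d/n}$ for a constant $c'$ as above. If $d>nc'$, the integer $D(T,z)$ has modulus less than one and so is zero. ∎

**Lemma 5.** *Let $T\in S$ and $m\in\mathbb Z_+$. There is a selective family on which*
$$
g=0,\qquad \nu=T,\qquad \Theta^m\sigma=1,\qquad k_1>0 .
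$$

*Proof.* Choose $z\in\mathbb N^9$ with $D(T,z)=0$. For $M\in2\pi\mathbb Z_+$ and $\sigma\in[0,1]$, prescribe
$$
\xi_j=\sqrt{z_j},\quad \theta=2\pi,\quad \eta=\sqrt{1-(2\pi-6)^2},\quad \nu=T,\quad y_{15}=\dots=y_{24}=0 .
$$
This fixes $k_1>0$ and $k_2,\dots,k_{24}$, and it puts $\omega_0,\dots,\omega_{10}$ in $2\pi\mathbb Z$. Set also $\omega_{11}=4^{11}M+\pi$.

Define $\chi$ by subtracting from $s^{48}+k_1s^{47}+\dots+k_{24}s^{24}$ its remainder on division by $\prod_{j=0}^{11}(s^2+\omega_j^2)$. The remainder has degree at most $23$, so the prescribed coefficients are unchanged. The resulting $k$ is continuous in $\sigma$. For $j\le10$ we have $\chi(\mathrm i\omega_j)=0$ and $\phi(\mathrm i\omega_j)=e^{\mathrm i\omega_j}=1$. Hence $g=0$.

In what follows, all limits and bounds as $M\to\infty$ are uniform in $\sigma\in[0,1]$. We have $k_j/M^j\to\hat k_j$ for $j\le24$, and $\omega_j/M\to4^j$. By Lemma 3(a) and continuity of division by a monic polynomial,
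$$
\chi_M(s):=M^{-n}\chi(Ms)\longrightarrow\hat\chi(s)
$$
coefficientwise.

*Selectivity.* With $\Lambda=\operatorname{diag}(1,M,\dots,M^{n-1})$,
$$
F_\lambda=\Lambda\exp(MC_{\lambda,M})\Lambda^{-1},
$$
where $C_{\lambda,M}$ is the companion matrix of $\frac\lambda2\big(\chi_M(s)-(1-\frac2\lambda)s^n\big)$.

For $\lambda>2$, this matrix converges to a Hurwitz matrix by Lemma 3(b). A quadratic Lyapunov function for the limit gives $\|F_\lambda\|=O(M^{n-1}e^{-c'M})$ for some $c'>0$.

For $\lambda=2$ and large $M$, the eigenvalues $\pm\mathrm i\omega_j/M$ are simple and imaginary, and their spectral projections converge. The other eigenvalues lie inside a fixed contour in the open left half-plane. Cauchy's formula gives $\|\exp(MC_{2,M})\|=O(1)$, so $\|F_2\|=O(M^{n-1})$.

*Normalization.* By (8), $k^\top(sI-C)^{-1}b=1-s^n/\chi(s)$. Therefore
$$
\frac{h_l}{M}=\frac1{2\pi\mathrm i}\oint e^{lMs}\,\frac{-s^n}{\chi_M(s)}\,ds,
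$$
where the contour encloses all zeros of $\chi_M$. For $l\ge1$, the contribution of the zeros in the open left half-plane tends to zero. Put $\beta_+=2\sum_{j=0}^{10}\beta_j$ and $\beta_-=2\beta_{11}$. Then Lemma 3(c) gives
$$
h_l/M\to\beta_++(-1)^l\beta_-\quad(l\ge1),\qquad h_0/M=\hat k_1 .
$$
Since $\beta_++\beta_-<24<\hat k_1$, we obtain
$$
\Delta/M^3\to4\beta_+\beta_-(\hat k_1-\beta_+-\beta_-)>0 .
$$
Also $k_n/M^n\to\hat k_n\ne0$. Thus $\Theta\to+\infty$.

For large $M$, the continuous function $\sigma\mapsto\Theta^m\sigma$ vanishes at $0$ and exceeds $1$ at $1$. Choosing $\sigma$ where it equals $1$ gives the required family. ∎

We can now prove Theorem 3. With $d$ from Lemma 4, put
$$
Y_1=\mu^{2d}\big(gI+2e_3e_1^\top e^{-\nu J}\big).
$$
Since $J$ is nilpotent, $Y_1\in\mathcal P^{n\times n}$. By Theorem 1, we can choose $m\ge1$ such that $\Theta^m\sigma I$ and $\Theta^{2m}\sigma^2(I+Y_1)$ are realizable. Set
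$$
\zeta=\Theta^m\sigma,\qquad Y=(1-\zeta)^2I+\zeta^2Y_1 .
$$
Then $Y$ is realizable and $Y(0)=I$. Take the burst and the constant $c_0$ given by Theorem 2, and put $c=\ln(4c_0)$. None of these choices depends on $T$ or $a$.

Because $e_1^\top e^{tJ}e_3=t^2/2$,
$$
\operatorname{tr}(e^{TJ}Y)=n(1-\zeta)^2+\zeta^2\mu^{2d}\big(ng+(T-\nu)^2\big). \tag{10}
$$

*Proof of (ii).* Suppose that some $k$ satisfies $\rho(\Psi_T(k))\le e^{-c}$. By Theorem 2(i), the sum of nonnegative terms in (10) is at most $1/4$. The first term gives $\zeta\ge1/2$, and the second then gives (9). By Lemmas 4 and 2, $T\in S$. Consequently, if $T\notin S$, every gain satisfies $\rho(\Phi_T(K))>e^{aT-c}$.

*Proof of (i).* Let $T\in S$ and take the family of Lemma 5. On this family,
$$
e^{TJ}Y=2\mu^{2d}e^{TJ}e_3e_1^\top e^{-TJ},
$$
and the square of this matrix is zero. By Theorem 2(ii), $\rho(\Psi_T)\to0$. Hence $\gamma^*(T)=+\infty$.

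These gains satisfy $KB=k_1/2>0$. The matrix
$$
P=\frac{K^\top K}{KB}+\operatorname{diag}(1,\dots,1,0)
$$
is therefore positive definite, and $B^\top P=K$. ∎

### D. Proof of Corollary 1

Apply Theorem 3 to a recursively enumerable set $S$ that is not decidable. Fix an integer $T_0\ge\max\{r,c\}$. Changing a set at finitely many integers does not affect its decidability.

(i) For $T\ge T_0$, a consensus gain exists exactly when $T\in S$. If one exists, Theorem 3(i) provides one of the form $B^\top P$. A rational one also exists, because the set of consensus gains is open.

(ii) The set $\{T:\iota(T)<1\}$ is recursively enumerable. If the stated equivalence failed only finitely often, the complement of $S$ would be recursively enumerable. Then $S$ would be decidable.

(iii) For $T\ge T_0$, every consensus gain satisfies $\rho(\Psi_T)<e^{-T}\le e^{-c}$. As shown above, it yields a solution of $D(T,z)=0$ with $0\le z_j\le\xi_j^2+1$. Each $\xi_j$ is a fixed polynomial in $K$. A computable bound on some consensus gain would thus allow membership in $S$ to be decided by a finite search. ∎

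### E. Proof of Proposition 1

(i) We use the weighted Gramian design of [5], [6]. Let $\lambda_*>0$ be a lower bound for the nonzero Laplacian eigenvalues in the burst. For $\alpha\ge0$, put
$$
\Gamma_\alpha=\int_0^{1/2}e^{-2\alpha t}e^{-At}BB^\top e^{-A^\top t}\,dt,\qquad K_\alpha=\frac{1}{2\lambda_*}B^\top\Gamma_\alpha^{-1}.
$$
Integrating the derivative of the integrand gives $(A+\alpha I)\Gamma_\alpha+\Gamma_\alpha(A+\alpha I)^\top\le BB^\top$. Hence, for $\lambda\ge\lambda_*$,
$$
(A-\lambda BK_\alpha)\Gamma_\alpha+\Gamma_\alpha(A-\lambda BK_\alpha)^\top\le-2\alpha\Gamma_\alpha .
$$
Since $e^{-\alpha}\Gamma_0\le\Gamma_\alpha\le\Gamma_0$, this implies $\|e^{A-\lambda BK_\alpha}\|=O(e^{-\alpha/2})$. Therefore $\Phi_T(K_\alpha)\to\Pi\otimes e^{AT}$ as $\alpha\to\infty$, which proves (i).

(ii) Sufficiency follows from (i). Conversely, let $\rho(\Pi)>0$ and consider the scalar agent $\dot x=ax+u$. Its transition matrix is $e^{aT}\Psi(K)$, where $\Psi(K)$ is the restriction of $e^{-KL_{r-1}}\cdots e^{-KL_0}$ to $\mathbf 1^\perp$ and $L_j$ is the Laplacian of $\mathcal G_j$.

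For $K\le0$ we have $\det\Psi(K)\ge1$, so $\rho(\Psi(K))\ge1$. On $[0,\infty)$, the function $\rho(\Psi(K))$ is continuous and positive, and it tends to $\rho(\Pi)>0$. Its infimum over $\mathbb R$ is thus positive. For large $a$, no consensus gain exists. ∎

## VI. Examples

**Example 1.** Let $S$ be the set of primes and let $a=1$. Theorem 3 gives a fixed burst for which, at all sufficiently large integer periods, a consensus gain exists exactly when the period is prime. At a large prime period, every rate is attainable. If the silent interval is *shortened* by one time unit, so that the agents communicate more often, no gain achieves consensus.

For this burst, the limit in the proof of Proposition 1(i), applied at a composite period, gives $\rho(\Pi)\ge e^{-c}$. Hence $\rho(\Pi)\rho(e^{AT})\to\infty$. At prime periods, consensus gains exist although the high-gain condition fails by an unbounded factor.

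**Example 2.** On four nodes, alternate the matchings $\{12,34\}$ and $\{23,41\}$. Neither graph is connected, but $\Pi=0$. By Proposition 1, every controllable agent has a consensus gain at every period $T\ge2$.

On three nodes, alternate the edges $12$ and $23$. In $\mathbf 1^\perp$, the two projections have ranges spanned by $(1,1,-2)^\top$ and $(-2,1,1)^\top$, so $\rho(\Pi)=1/4$. At each period, some scalar agent has no consensus gain.

## VII. Conclusion

Controllability, joint connectivity and precompactness cannot be completed to a decidable necessary and sufficient condition for the existence of a static consensus gain. For one unstable single-input agent of order 48, periodic unweighted undirected networks realize every recursively enumerable set as the set of admissible integer periods, up to finitely many exceptions.

The construction uses a fixed but very large number of agents, and its consensus gains are large and finely tuned. It does not address gains of prescribed size, or dynamic and time-varying protocols. The order 48 comes from the nine unknowns in Lemma 2 and is not claimed to be minimal. The smallest order at which undecidability occurs remains open.

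## References

[1] Q. Ma, J. Qin, B. D. O. Anderson, and L. Wang, "Exponential consensus of multiple agents over dynamic network topology: Controllability, connectivity, and compactness," arXiv:2303.00155, 2023.

[2] C.-Q. Ma and J.-F. Zhang, "Necessary and sufficient conditions for consensusability of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] B. D. O. Anderson, G. Shi, and J. Trumpf, "Convergence and state reconstruction of time-varying multi-agent systems from complete observability theory," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

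[6] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[7] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, pp. 135–140, 2000.

[8] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," arXiv:1601.08141, 2016.

[9] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[10] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM J. Control Optim.*, vol. 52, pp. 2707–2726, 2014.

[11] B. D. O. Anderson, N. K. Bose, and E. I. Jury, "Output feedback stabilization and related problems—Solution via decision methods," *IEEE Trans. Autom. Control*, vol. 20, 1975.

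[12] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[13] D. Richardson, "Some undecidable problems involving elementary functions of a real variable," *J. Symbolic Logic*, vol. 33, pp. 514–520, 1968.

[14] J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "Solvability of matrix-exponential equations," in *Proc. 31st ACM/IEEE Symp. Logic in Computer Science*, 2016.

[15] J. P. Jones, "Universal Diophantine equation," *J. Symbolic Logic*, vol. 47, pp. 549–571, 1982.
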